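# The limits of the method of variables for a spectral bound on the stability number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ujvári's counterpart of Hoffman's theorem bounds the stability number of an $n$-vertex graph with at least one edge by $n-1-\Lambda_A-\lambda_A$. Here $\Lambda_A,\lambda_A$ are the extreme eigenvalues of any adjacency matrix with edge weights in $[-1,1]$. We determine the worst-case strength of this bound under the best choice of weights. Among graphs with stability number $s$, where $2\le s<n$, the least distance of the optimized bound from $n$ has order $1+n/(s\log^*s)$, where $\log^*$ is the iterated logarithm. We also construct graphs with stability number $(1+o(1))n/\log^*n$ for which no weighting gives a bound below $n-1-o(1)$, and we prove that the leading constant 1 is best possible.

**Keywords:** stability number, spectral bound, fractional chromatic number, iterated logarithm

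## 1 Introduction

Hoffman's bound on the chromatic number depends on the ratio of the two extreme eigenvalues of a graph. Lovász [9] treated the edge weights as variables, and showed that their best choice gives the theta number of the complementary graph. Ujvári [11] found a counterpart of Hoffman's bound for the stability number, with a sum in place of the ratio, and observed that it also admits variable weights.

Our aim is to find out how much these weights can be guaranteed to achieve. The results are stated below, after the necessary notation.

Graphs are finite and simple, and $G$ has $n$ vertices and adjacency matrix $A(G)$. We write $\alpha(G)$, $\chi(G)$ and $\vartheta(G)$ for its stability, chromatic and theta numbers, $\overline G$ for its complement, and $G[U]$ for the subgraph induced by $U$.

The fractional chromatic number $\chi_f(G)$ is the least $x\ge1$ for which some random stable set contains every vertex with probability at least $1/x$. For the graph without vertices it is 1. By linear programming duality, $\chi_f(G)\le x$ if and only if every probability vector on $V(G)$ gives weight at least $1/x$ to some stable set. In particular, $n/\alpha(G)\le\chi_f(G)$.

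The largest and least eigenvalues of a real symmetric matrix $M$ are $\Lambda_M$ and $\lambda_M$, and $\Lambda_G:=\Lambda_{A(G)}$. The identity and all-one matrices are $I$ and $J$. The symbols $\circ$, $|\cdot|$ and $\le$ act elementwise, while $M\preceq M'$ means that $M'-M$ is positive semidefinite. We often use that $|M|\le M'$ implies $\Lambda_M\le\Lambda_{M'}$.

Let $\tau_0:=1$ and $\tau_{j+1}:=2^{\tau_j}$. For $x>0$, let $\log^*x$ be the least $j\ge0$ with $x\le\tau_j$. Note that $\tau_j^2\le\tau_{j+1}$. The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence. The constants in $O(\cdot)$ are absolute as well.

Let $\mathcal A(G)$ be the set of real symmetric matrices $A$ with $|A|\le A(G)$. Put

$$
\beta(G):=\max_{A\in\mathcal A(G)}(\Lambda_A+\lambda_A),\qquad \iota_2^*(G):=n-1-\beta(G).
$$

Then $0\le\beta(G)\le\Lambda_G$. The number $\iota_2^*(G)$ is the optimized bound, denoted by $\iota_2(G,A_*)$ in the notation of [11]. By Section 3 of that paper, every graph with an edge satisfies

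$$
\alpha(G)\le\iota_2^*(G)\le n+1-\vartheta(\overline G). \tag{1}
$$

Ujvári asks, among other things, how his bounds compare with $\chi(\overline G)$ and with $n+1-\chi(G)$.

We call $n-\iota_2^*(G)=1+\beta(G)$ the *gain* of the bound. Our first theorem determines the least possible gain up to a constant factor.

**THEOREM 1.1.** *Let $2\le s<n$ be integers.*

*a) Every $n$-vertex graph with $\alpha(G)=s$ satisfies*

$$
\iota_2^*(G)\le n-\frac{c\,n}{s\log^*s}.
$$

*b) Some $n$-vertex graph with $\alpha(G)=s$ satisfies*

$$
\iota_2^*(G)\ge n-2-\frac{200\,n}{s\log^*s}.
$$

When the bound is nearly trivial, the answer can be given up to an additive constant.

**THEOREM 1.2.** *Let $n\ge2$ and $1/n\le\delta\le(\log^*n)^{-3}$. The maximum of $n/\alpha(G)$ over the $n$-vertex graphs with $\iota_2^*(G)\ge n-1-\delta$ equals*

$$
\log^*n-\log^*(1/\delta)+O(1).
$$

*The same formula holds for the maximum of $\chi_f(G)$.*

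Consequently, $\vartheta(\overline G)$ cannot be replaced in (1) by any function of $\chi(G)$, $\chi_f(G)$ or $n/\alpha(G)$ that tends to infinity. In the other direction, we prove for $n\ge2$ that

$$
\iota_2^*(G)\le n-\frac{c\,\chi_f(G)}{\log^*n}. \tag{2}
$$

By Theorem 1.2, the denominator in (2) has the best possible order.

The closest earlier examples are graphs with small $\alpha(G)/n$ for which $\vartheta(\overline G)$, or the vector chromatic number, is near 2. They come from the theorem of Frankl and Rödl [5] and from isoperimetry; see Kleinberg and Goemans [7] and Feige, Langberg and Schechtman [4]. A value of $\vartheta(\overline G)$ near 2 controls the ratio $\Lambda_A/|\lambda_A|$, whereas we must control the difference. Proposition 3.1 shows that for regular graphs, such as the Frankl–Rödl graphs, $\beta(G)$ tends to infinity with $n/\alpha(G)$. We use graphs of this type as building blocks at many different scales.

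The unweighted sum of the extreme eigenvalues has been studied as a measure of bipartiteness, see e.g. [1]. Limits on the optimal weighting of another spectral bound, the inertia bound, were proved by Kwan and Wigderson [8]. We know of no earlier general estimate for $\iota_2^*(G)$ beyond those in [11].

Section 2 gives a dual description of $\beta(G)$. Theorem 1.1 a) and inequality (2) are proved in Section 3. The construction in Section 4 completes the proofs of both theorems.

## 2 The dual description

This section describes $\beta(G)$ by semidefinite certificates. Its definition is not a convex program, but it becomes one once we prescribe a lower bound for $\lambda_A$ and rescale the variables as in [9].

For $\ell>0$ and a positive semidefinite $n\times n$ matrix $Z=(z_{ij})$, let

$$
N(Z):=A(G)\circ|J+Z|,\qquad M_\ell(Z):=\ell\,(I\circ Z-I)+N(Z).
$$

**PROPOSITION 2.1.** *a) If $A\in\mathcal A(G)$, $\lambda_A=-\ell<0$ and $Z\succeq0$, then $\Lambda_A+\lambda_A\le\Lambda_{M_\ell(Z)}$.*

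*b) For every $\ell>0$ there is a matrix $Z\succeq0$ with $M_\ell(Z)\preceq\beta(G)I$.*

*Proof.* a) Let $u$ be a unit eigenvector for $\Lambda_A$. By Schur's product theorem, $(A+\ell I)\circ Z\succeq0$. Hence

$$
\Lambda_A-\ell\le u^T\bigl(A-\ell I+(A+\ell I)\circ Z\bigr)u\le|u|^TM_\ell(Z)|u|.
$$

b) Let $\mathcal K$ be the set of pairs $(p,W)$ in which $p$ is a probability vector and $W$ is a symmetric matrix with

$$
|w_{ij}|\le A(G)_{ij}\sqrt{p_ip_j}\quad\text{for all }i,j.
$$

This set is compact, and it is convex because the geometric mean is concave.

Suppose that $(p,W)\in\mathcal K$ satisfies $W+\ell\,\mathrm{Diag}(p)\succeq0$. Put $u_i:=\sqrt{p_i}$. Define $a_{ij}:=w_{ij}/(u_iu_j)$ if $u_iu_j>0$, and $a_{ij}:=0$ otherwise. Then $A\in\mathcal A(G)$ and $A+\ell I\succeq0$, so

$$
\mathrm{tr}(JW)=u^TAu\le\Lambda_A\le\beta(G)+\ell.
$$

The semidefinite constraint holds strictly for $W=0$ and uniform $p$. The Lagrange multiplier theorem for convex programs ([10], Section 8.3) therefore gives a matrix $Z\succeq0$ such that

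$$
\mathrm{tr}(JW)+\mathrm{tr}\bigl(Z(W+\ell\,\mathrm{Diag}(p))\bigr)\le\beta(G)+\ell\quad\text{for all }(p,W)\in\mathcal K.
$$

Given a unit vector $u$, substitute $p_i=u_i^2$ and $w_{ij}=A(G)_{ij}\,\mathrm{sgn}(1+z_{ij})\,|u_iu_j|$. We obtain $|u|^TM_\ell(Z)|u|\le\beta(G)$. The off-diagonal entries of $M_\ell(Z)$ are nonnegative, so $u^TM_\ell(Z)u\le\beta(G)$ as well. $\square$

We need the behaviour of $\beta$ under three graph operations. The disjoint union is denoted by $G_1+G_2$. The product $G\times B$ has adjacency matrix $A(G)\otimes A(B)$. The graph $G[K_m]$ is obtained by replacing each vertex by an $m$-clique and each edge by a complete bipartite graph. It has the same stability number as $G$.

**PROPOSITION 2.2.** *a) If $H$ is a subgraph of $G$, then $\beta(H)\le\beta(G)$. Also, $\beta(G_1+G_2)=\max\{\beta(G_1),\beta(G_2)\}$.*

*b) If $B$ has $m$ vertices, then*

$$
\beta(G\times B)\le m\beta(G),\qquad \beta(G[K_m])\le m\beta(G)+2(m-1).
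$$

*Proof.* a) Adding zero rows and columns does not change the extreme eigenvalues of a matrix with zero trace. In a block-diagonal matrix, the largest eigenvalue belongs to one of the blocks, and the least eigenvalue is at most that of this block. These two facts give the claims.

b) Let $H$ have adjacency matrix $A(G)\otimes J_m$. Given $\ell>0$, choose $Z$ by Proposition 2.1 b) for the graph $G$ and the number $\ell/m$. With $D:=\ell(I\circ Z-I)$ we have

$$
D+mN(Z)\preceq m\beta(G)I.
$$

The diagonal entries show that $D\preceq m\beta(G)I$ too. For the graph $H$,

$$
M_\ell(Z\otimes J_m)=D\otimes I_m+N(Z)\otimes J_m.
$$

Diagonalizing $J_m$ turns this matrix into the direct sum of $D+mN(Z)$ and $m-1$ copies of $D$. Since $\ell$ was arbitrary, Proposition 2.1 a) gives $\beta(H)\le m\beta(G)$.

The graph $G\times B$ is a subgraph of $H$. Every matrix in $\mathcal A(G[K_m])$ differs from a matrix in $\mathcal A(H)$ by a matrix of spectral norm at most $m-1$. Both inequalities follow. $\square$

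We close the section with the comparison with $\chi(\overline G)$, which is a quick consequence of a classical inequality. It shows that $\iota_2^*(G)$ never improves on $\vartheta(G)$.

**PROPOSITION 2.3.** *If $G$ has an edge, then $\chi(\overline G)\le\iota_2^*(G)$.*

*Proof.* Let $k:=\chi(\overline G)\le n-1$, and let $S$ be the vertex set of a $k$-critical subgraph of $\overline G$. The degrees in $G[S]$ are at most $|S|-k$. Take $A\in\mathcal A(G)$.

If $S\ne V(G)$, let $A_{11},A_{22}$ be the diagonal blocks belonging to $S$ and its complement. Aronszajn's inequality [2] gives

$$
\Lambda_A+\lambda_A\le\Lambda_{A_{11}}+\Lambda_{A_{22}}\le(|S|-k)+(n-|S|-1)=n-k-1.
$$

If $S=V(G)$, put $\mu:=\max|a_{ij}|\le1$. Then $\Lambda_A\le\mu(n-k)$ and $\lambda_A\le-\mu$, so again $\Lambda_A+\lambda_A\le n-k-1$. $\square$

## 3 The guaranteed gain

In this section a small value of $\beta(G)$ is converted into a fractional colouring. We use the certificates of Proposition 2.1 for a rapidly growing sequence of values of $\ell$, and each certificate takes care of a part of the edge set. The first lemma combines colourings of such parts.

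**LEMMA 3.1.** *Let $U\subseteq V(G)$, and let $F$ be obtained from $G$ by deleting the edges inside $U$. Then*

$$
\chi_f(G)\le\chi_f(G[U])+\chi_f(F)-1.
$$

*Proof.* Let $x:=\chi_f(G[U])$ and $y:=\chi_f(F)$. Choose corresponding random stable sets $S$ and $S'$ independently. With probability $\theta:=y/(x+y-1)$ take the set $(S\cup(V(G)\setminus U))\cap S'$, and otherwise take $S$. Both sets are stable in $G$.

A vertex outside $U$ is chosen with probability at least $\theta/y$. A vertex in $U$ is chosen with probability at least $(1-\theta+\theta/y)/x$. Both numbers equal $1/(x+y-1)$. $\square$

The second lemma uses the Gaussian threshold rounding of Karger, Motwani and Sudan [6].

**LEMMA 3.2.** *Let $b>0$ and $\tau\ge1$. Suppose that a graph $F$ and a matrix $Z\succeq0$, indexed by $V(F)$, satisfy*

$$
\Lambda_F\le2b\cdot16^{\tau},\qquad z_{ii}\le1+\tau^{-2}\ \ (i\in V(F)),\qquad A(F)\circ|J+Z|\preceq4bI.
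$$

*Then $\chi_f(F)\le2+C(b^{1/3}+b+\tau^{-1/2})$.*

*Proof.* Raise the diagonal entries of $Z/(1+\tau^{-2})$ to 1. The result is the covariance matrix of jointly Gaussian standard normal variables $X_i$. With $\nu_{ij}:=|1+z_{ij}|$, the variance of $X_i+X_j$ for $i\ne j$ is at most $2(\tau^{-2}+\nu_{ij})$. Hence, for $h\ge3\tau^{-1/2}$,

$$
\Pr(X_i\ge h,\ X_j\ge h)\le\exp\Bigl(-\frac{h^2}{\tau^{-2}+\nu_{ij}}\Bigr)\le16^{-\tau}+\frac{2\nu_{ij}}{h^2}. \tag{3}
$$

Indeed, if $\nu_{ij}\le\tau^{-2}$, the exponential is at most $e^{-9\tau/2}$. Otherwise it is at most $e^{-h^2/(2\nu_{ij})}\le2\nu_{ij}/h^2$.

Fix a probability vector $p$ on $V(F)$ and a number $0<\theta\le1$. Select each vertex with $X_i\ge h$ independently with probability $\theta$. From every edge with two selected ends, remove an end of smaller weight, breaking ties arbitrarily. A stable set remains.

The loss on the edge $\{i,j\}$ is at most $\sqrt{p_ip_j}$. We sum (3) over the edges, and apply the first and third assumptions to the unit vector $(\sqrt{p_i})$. This shows that the expected weight of the stable set is at least

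$$
\theta\Pr(X\ge h)-\theta^2\Bigl(b+\frac{4b}{h^2}\Bigr), \tag{4}
$$

where $X$ is standard normal.

Put $h_0:=b^{1/3}+3\tau^{-1/2}$. If $h_0\le1/20$, take $h=h_0$ and $\theta=1$. Then (4) is at least

$$
\frac12-\frac{h_0}2-h_0^3-4h_0\ge\frac12-5h_0,
$$

so $\chi_f(F)\le2+40h_0$.

If $h_0>1/20$, take $h=3$ and $\theta=q/(4(1+b))$, where $q:=\Pr(X\ge3)$. Then (4) is at least $\theta q-2b\theta^2\ge\theta q/2$. Hence

$$
\chi_f(F)\le8q^{-2}(1+b)\le8q^{-2}(20h_0+b).\qquad\square
$$

**THEOREM 3.1.** *If $b>0$ and $\beta(G)\le b$, then*

$$
\chi_f(G)\le C+(1+Cb^{1/3}+Cb)\bigl(\log^*(n/b)-\log^*(1/b)+5\bigr).
$$

*Proof.* For each $j\ge0$, choose $Z_j\succeq0$ with $M_\ell(Z_j)\preceq bI$ for $\ell=b\tau_j^2$. Call a vertex $i$ *short at level $j$* if $(Z_j)_{ii}<1-3\tau_j^{-2}$. The following facts hold.

(i) The diagonal entries of $Z_j$ are at most $1+\tau_j^{-2}$.

(ii) $N(Z_j)\preceq(b+\ell)I\preceq2b\tau_j^2I$.

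(iii) The principal submatrix of $N(Z_j)$ on the vertices that are not short at level $j$ is $\preceq4bI$.

(iv) If an edge has an end that is short at level $j$, then its entry in $N(Z_j)$ is at least $\tau_j^{-2}$.

The first three are read off from $N(Z_j)\preceq bI+\ell(I-I\circ Z_j)$. The fourth follows from (i) and the inequality $z_{ik}\ge-(z_{ii}+z_{kk})/2$, valid for every positive semidefinite matrix.

Let $U_j$ be the set of vertices that are short at none of the levels $0,\dots,j$. Then $U_0=V(G)$. Put $m:=\log^*(n/b)$. For $j<m$, let $F_j$ be obtained from $G[U_j]$ by deleting the edges inside $U_{j+1}$, and let $F_m:=G[U_m]$. Repeated use of Lemma 3.1 gives

$$
\chi_f(G)\le1+\sum_{j=0}^m\bigl(\chi_f(F_j)-1\bigr). \tag{5}
$$

A graph $F_j$ without edges contributes nothing to the sum. For the others we claim that

$$
\Lambda_{F_j}\le2b\tau_{j+1}^4=2b\cdot16^{\tau_j}. \tag{6}
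$$

If $j<m$, every edge of $F_j$ has an end that is short at level $j+1$, so (6) follows from (iv) and (ii) at that level. If $j=m$, it follows from $\Lambda_{F_m}\le n\le b\tau_m$.

By (6), and by (i) and (iii) at level $j$, Lemma 3.2 applies to $F_j$ and the restriction of $Z_j$ to $U_j$. Thus

$$
\chi_f(F_j)-1\le1+C(b^{1/3}+b+\tau_j^{-1/2}).
$$

Finally, let $m_0:=\log^*(1/b)\le m$. If $j\le m_0-5$, then $2b\tau_{j+1}^4\le b\tau_{j+4}<1$, and (6) shows that $F_j$ cannot have an edge. So at most $m-m_0+5$ terms of the sum in (5) are nonzero. Since $\sum_j\tau_j^{-1/2}$ converges, the theorem follows. $\square$

*Proof of (2) and of Theorem 1.1 a).* Take $b:=1+\beta(G)=n-\iota_2^*(G)$ and $x:=n/b\ge1$. Since $b\ge1$, Theorem 3.1 gives

$$
\chi_f(G)\le Cb\,(1+\log^*x).
$$

This proves (2), as $x\le n$.

If $\alpha(G)=s\ge2$, then $n/s\le\chi_f(G)$ yields $x\le Cs(1+\log^*x)$. From $1+\log^*x=O(\sqrt x)$ we get $x=O(s^2)$, and hence $1+\log^*x=O(\log^*s)$. Therefore $x=O(s\log^*s)$, as required. $\square$

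For regular graphs one certificate is enough, and the iterated logarithm disappears.

**PROPOSITION 3.1.** *If $G$ is regular, then $n/\alpha(G)\le C(1+\beta(G))$.*

*Proof.* Let $d$ be the degree and $b:=1+\beta(G)$. Since $n/\alpha(G)\le d+1$, we may assume that $d\ge2b$. Choose $Z\succeq0$ with $M_{d/2}(Z)\preceq bI$. Let $u$ be the unit vector with equal positive entries, let $\sigma:=u^TN(Z)u$, and let $\bar z:=\mathrm{tr}(Z)/n$.

The inequality $1+z_{ik}\ge1-(z_{ii}+z_{kk})/2$ gives $\sigma\ge d(1-\bar z)$. Hence

$$
b\ge\sigma-\frac d2(1-\bar z)\ge\frac\sigma2.
$$

With $\tau:=\sqrt{d/(2b)}$, the first two assumptions of Lemma 3.2 hold for $F=G$. For uniform $p$, its proof uses the third assumption only through $\sigma\le4b$. That proof therefore gives a stable set of size at least $cn/b$. $\square$

## 4 The extremal graphs

We now construct graphs that match Theorem 3.1. Each step of the construction raises $n/\alpha$ by about one, at the price of one exponentiation in the size.

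The building block is a graph of Frankl–Rödl type (compare [5], [7]). Using a large alphabet allows a short proof of the property that we need.

**LEMMA 4.1.** *For each integer $t\ge3$ there are a number $0<\varepsilon\le t^{-3}$ and a graph $B_t$, whose vertices are $(4t^{11})^{t^{10}}$ unit vectors, such that:*

*a) adjacent vertices have inner product exactly $-1/(1+\varepsilon)$;*

*b) if $X,Y\subseteq V(B_t)$ both have size at least $|V(B_t)|/t$, then some $x\in X$ and $y\in Y$ are adjacent.*

*Proof.* Put $d:=t^{10}$, $r:=t^6$ and $q:=2t^{11}$. With $e_1,\dots,e_q$ the standard basis of $\mathbb R^q$, let

$$
\Omega:=\{\pm e_1,\dots,\pm e_q\}^d\subseteq\mathbb R^{qd}.
$$

We regard its elements as words with $d$ letters. Join $x$ and $y$ if $x^Ty=-(d-2r)$. After division by $\sqrt d$, part a) holds with $\varepsilon=2/(t^4-2)\le t^{-3}$.

For b), we work in $\Omega$. Replacing $X$ by $-X$, it suffices to find $x\in X$ and $y\in Y$ with $x^Ty=d-2r$.

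A *line* is a set of $2q$ words that agree outside one position. There are $d|\Omega|/(2q)$ lines. As long as some line contains exactly one or two remaining points of $Y$, delete these points. Each line is used at most once, so at most $d|\Omega|/q=|\Omega|/(2t)$ points are deleted. The remaining set $Y'$ has size at least $|\Omega|/(2t)$, and every line meeting it contains at least three of its points.

Let $f(w)$ be the Hamming distance of a uniformly random word $w$ from $X$, and let $\rho$ be the minimum of $f$ on $Y'$. Changing one letter changes $f$ by at most 1, so the Efron–Stein inequality ([3], Theorem 3.1) gives $\mathrm{Var}f\le d/2$. For independent uniform words $w,w'$,

$$
\mathrm{Var}f=\frac12\,\mathbb E\bigl(f(w)-f(w')\bigr)^2\ge\frac{|X||Y'|}{|\Omega|^2}\rho^2\ge\frac{\rho^2}{2t^2}.
$$

Thus $\rho\le t\sqrt d=r$, and there are $x\in X$ and $y\in Y'$ with $x^Ty\ge d-2r$.

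Suppose that the integer $x^Ty$ exceeds $d-2r$. Then it is positive, so $x_h=y_h$ at some position $h$. The line through $y$ belonging to this position contains a point of $Y'$ whose $h$-th letter is not $\pm x_h$. Moving $y$ to this point lowers $x^Ty$ by exactly 1. Repeating the step, we reach $x^Ty=d-2r$. $\square$

Call an $n$-vertex graph a *$(k,\eta)$-graph* if its vertex set is partitioned into blocks of size $k$ with the following property: from any stable set we can delete at most $\eta n$ vertices so that the rest meets each block at most once. Such a graph satisfies

$$
\alpha(G)\le(1/k+\eta)n. \tag{7}
$$

**PROPOSITION 4.1.** *Let $G$ be a $(k,\eta)$-graph, let $t\ge\max\{k,3\}$ be an integer, and let $m:=|V(B_t)|$. There is a $(k+1,\eta+1/t)$-graph $G'$, with $m$ times as many blocks as $G$, such that*

$$
\beta(G')\le m\beta(G)+1/t.
$$

*Proof.* Start with $G\times B_t$. For each block $P$ of $G$ and each $x\in V(B_t)$, add a new vertex $(P,x)$ and join it to the $k$ vertices of $P\times\{x\}$. This defines $G'$. The added edges form disjoint stars, whose vertex sets are the blocks of $G'$.

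Let $S$ be stable in $G'$. Call $i\in V(G)$ *heavy* if $(i,x)\in S$ for at least $m/t$ vertices $x$. By Lemma 4.1 b), the heavy vertices form a stable set in $G$. After a set $R$ of at most $\eta n$ of them is removed, they meet each block of $G$ at most once.

Delete from $S$ all vertices $(i,x)$ for which $i$ is not heavy or $i\in R$. This removes at most $(1/t+\eta)nm$ vertices. The rest contains at most one leaf of each star. Being stable, it cannot contain both the centre and a leaf. Hence $G'$ is a $(k+1,\eta+1/t)$-graph.

Now take $A\in\mathcal A(G')$ with $\Lambda_A+\lambda_A>0$, and put $\ell:=-\lambda_A>0$.

Suppose first that $\ell\le t^2$. Assign the vector $\sqrt{1+\varepsilon}\,x$ to $(i,x)$ and the vector $-x/\sqrt{1+\varepsilon}$ to $(P,x)$. By Lemma 4.1 a), their Gram matrix $Z$ has entry $-1$ on every edge of $G'$. So $M_\ell(Z)$ is diagonal, with entries at most $\ell\varepsilon$. Proposition 2.1 a) gives

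$$
\Lambda_A+\lambda_A\le\ell\varepsilon\le1/t.
$$

Suppose next that $\ell>t^2$. Then $\Lambda_A>t^2$ also. Listing the centres of the stars last, write

$$
A=\begin{pmatrix}A_{11}&A_{12}\\A_{12}^T&0\end{pmatrix}.
$$

The columns of $A_{12}$ have disjoint supports of size at most $k$, so $A_{12}A_{12}^T\preceq kI$. Eliminating the centres from the eigenvalue equation shows that $\Lambda_A$ is an eigenvalue of $A_{11}+A_{12}A_{12}^T/\Lambda_A$. Therefore

$$
\Lambda_A\le\Lambda_{A_{11}}+k/t^2\le\Lambda_{A_{11}}+1/t.
$$

By interlacing, $\lambda_A\le\lambda_{A_{11}}$. Proposition 2.2 b) now gives

$$
\Lambda_A+\lambda_A\le\beta(G\times B_t)+1/t\le m\beta(G)+1/t.\qquad\square
$$

**THEOREM 4.1.** *For all integers $k\ge2$ and $t\ge\max\{k,100\}$ there is a graph $G_{k,t}$, with $n_0\ge k$ vertices, such that*

$$
\beta(G_{k,t})\le\frac2t,\qquad \alpha(G_{k,t})\le\Bigl(\frac1k+\frac2t\Bigr)n_0,\qquad \log^*n_0\le k-1+\log^*t.
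$$

*Proof.* We choose the parameters backwards. Let $t_k:=t$, and for $j=k,k-1,\dots,3$ let

$$
m_j:=|V(B_{t_j})|,\qquad t_{j-1}:=2t_jm_j.
$$

The graph $G_2:=K_2$ is a $(2,0)$-graph with $\beta(G_2)=0$. For $j=3,\dots,k$, obtain $G_j$ from $G_{j-1}$ by Proposition 4.1 with parameter $t_j$. Since $2m_j/t_{j-1}=1/t_j$, induction shows that $G_j$ is a $(j,2/t_j)$-graph with $\beta(G_j)\le2/t_j$. By (7), the graph $G_{k,t}:=G_k$ satisfies the first two inequalities.

Its order is $n_0=k\,m_3\cdots m_k\le t_2$. For $y\ge100$ we have

$$
12\log_2\bigl(2y(4y^{11})^{y^{10}}\bigr)\le156\,y^{10}\log_2y\le y^{12}.
$$

Thus $t_{j-1}^{12}\le2^{t_j^{12}}$ for $j=3,\dots,k$. Also $t^{12}\le2^t$. It follows that

$$
\log^*n_0\le\log^*(t_2^{12})\le k-2+\log^*(t^{12})\le k-1+\log^*t.\qquad\square
$$

It remains to adjust the order and the stability number.

*Proof of Theorem 1.1 b).* Let $L:=\log^*s$. If $L<200$, take $s$ disjoint cliques of nearly equal sizes with $n$ vertices in total. Then $\beta(G)\le\Lambda_G\le n/s\le200n/(sL)$.

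If $L\ge200$, apply Theorem 4.1 with $k=t=\lfloor L/2\rfloor$. Then $\log^*n_0<2k\le L$, so $n_0<s$. Also $\alpha(G_{k,k})\le3n_0/k$. Let $H$ be the disjoint union of $\lfloor sk/(3n_0)\rfloor$ copies of $G_{k,k}$. It satisfies

$$
\alpha(H)\le s,\qquad |V(H)|\ge sk/6,\qquad \beta(H)\le1.
$$

Put $m:=\lceil6n/(sk)\rceil$. Then $H[K_m]$ has at least $n$ vertices and stability number at most $s$. Take an induced subgraph on $n$ vertices, and delete edges one at a time until the stability number equals $s$. This is possible because each deletion raises it by at most 1. By Proposition 2.2, the resulting graph $G$ has

$$
\beta(G)\le3m-2\le1+\frac{18n}{sk}\le1+\frac{54n}{sL}.\qquad\square
$$

*Proof of Theorem 1.2.* Put $L:=\log^*n$ and $L':=\log^*(1/\delta)$. The condition on $G$ is $\beta(G)\le\delta$. We have $\log^*(n/\delta)\le\log^*(n^2)\le L+1$ and $\delta\le\delta^{1/3}\le1/L$. Hence Theorem 3.1 with $b=\delta$ gives

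$$
n/\alpha(G)\le\chi_f(G)\le L-L'+O(1).
$$

For the converse, let $k:=L-L'-5$. If $k<2$, the edgeless graph suffices. Otherwise let $t:=\lceil100/\delta\rceil$. Then

$$
\max\{100,2k^2\}\le t\le101\tau_{L'}\le\tau_{L'+4}.
$$

So the order $n_0$ of $G_{k,t}$ satisfies $\log^*n_0\le L-2$. Consequently $kn_0\le n_0^2\le\tau_{L-1}<n$.

Let $G$ be an $n$-vertex induced subgraph of the disjoint union of $\lceil n/n_0\rceil$ copies of $G_{k,t}$. Then $\beta(G)\le2/t\le\delta$, and

$$
\alpha(G)\le\Bigl(\frac1k+\frac2t\Bigr)(n+n_0)\le\frac nk\Bigl(1+\frac1k\Bigr)^2.
$$

Therefore $\chi_f(G)\ge n/\alpha(G)\ge k-2=L-L'-7$. $\square$

**COROLLARY 4.1.** *As $n\to\infty$, every sequence of $n$-vertex graphs with $\iota_2^*(G)=n-1-o(1)$ satisfies*

$$
\alpha(G)\ge(1-o(1))\frac n{\log^*n}.
$$

*Some such sequence has $\alpha(G)=(1+o(1))n/\log^*n$.*

*Proof.* For the first statement, apply Theorem 3.1 with $b=\max\{\beta(G),1/n\}$. For the second, apply Theorem 1.2 with $\delta=(\log^*n)^{-3}$, and note that $\log^*(1/\delta)=o(\log^*n)$. $\square$

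## 5 Conclusion

For $2\le\alpha<n$, the best weights in Ujvári's counterpart of Hoffman's bound guarantee a gain of order $1+n/(\alpha\log^*\alpha)$ over the trivial bound $n$, and no larger order can be guaranteed. The optimized bound can stay within $o(1)$ of $n-1$ while $n/\alpha$ tends to infinity. By Corollary 4.1, this requires the number of vertices to be a tower of height at least $(1-o(1))n/\alpha$, and our construction attains this height asymptotically.

We have not determined the best constants in Theorem 1.1. It also remains open how large the chromatic number of an $n$-vertex graph with bounded $\beta(G)$ can be.
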